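\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\maj}{maj}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hc}{\mathcal{H}}

\title{The Rank Needed to Generate the Hypergraph Entropy Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we show that the smallest hyperedge size which suffices to realize every $n$-party hypergraph entropy vector exactly, with any number of bulk vertices, is $\Theta(2^n/\sqrt n)$. Bao, Cheng, Hern\'andez-Cuenca and Su expected size $n+1$ to be enough, and conjectured that an inequality with a contraction map at rank $n+1$ holds on all hypergraphs. The expectation fails for every $n\geq17$. So does the conjecture when right-hand terms may be split, as they are in those authors' computations. When all terms must be distinct, it fails for all sufficiently large $n$. We also prove that the cone grows strictly with each increase of the rank, from $3$ up to order $2^n/\sqrt n$. The matching upper bound comes from a sharp criterion: if the right-hand subsystems of an inequality are covered by $c$ chains, then validity at rank $2c$ implies validity at every rank.
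\end{abstract}

\section{Introduction}

The Ryu-Takayanagi formula \cite{RT} turns holographic entanglement entropies into minimal areas. In the static case these can be traded for minimal cuts of weighted graphs, whose entropy vectors make up the holographic entropy cone \cite{HEC}. Graphs obey constraints that general quantum states do not, beginning with the monogamy of mutual information (MMI) \cite{MMI}. To describe more states, Bao, Cheng, Hern\'andez-Cuenca and Su \cite{BCHS} replaced graphs by hypergraphs, in which a hyperedge on $k$ vertices has the entropies of a $k$-party GHZ state. They extended the contraction map method to this setting, and used it to identify the hypergraph and stabilizer cones for up to $4$ parties. Walter and Witteveen then proved that the first cone always lies inside the second \cite{WW}. The inclusion is strict from $5$ parties on \cite{gap}.

The contraction method of \cite{BCHS} treats one rank at a time, the rank being the largest size of a hyperedge. One therefore needs to know when to stop. Proposition 3.1.1 of \cite{BCHS} allows one to stop at rank $R$, the number of terms on the right-hand side. However, a contraction map may exist only after these terms are split into several copies, so $R$ is not bounded by a function of the party number. Grimaldi, Headrick, Hubeny and Shteyner recently clarified the role of splitting, by showing that it makes the method complete for graphs \cite{real}.

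Conjecture 3.1 of \cite{BCHS} proposes a much earlier stopping point: an $n$-party inequality which contracts at rank $n+1$ should hold on all hypergraphs. Behind it is the expectation that every $n$-party hypergraph has the same entropies as one of rank at most $n+1$, since there are only $n+1$ parties to entangle, counting the purifier. To our knowledge, both statements have remained open.

In this work, we disprove both and find the correct order of growth. Let $\rho(n)$ be the least rank that realizes all $n$-party hypergraph entropy vectors. We prove that
\begin{equation}\label{eq:intro}
\big(2^{-16}-o(1)\big)\binom{n}{\lfloor n/2\rfloor}\;\leq\;\rho(n)\;\leq\;2\binom{n}{\lfloor n/2\rfloor},
\end{equation}
and that $\rho(n)>n+1$ for all $n\geq17$. For every $k\geq3$ below our lower bound, we obtain an $n$-party inequality, with split right-hand terms, which contracts at rank $k$ and is false at rank $k+1$. With $4n$ parties, all terms can be made distinct. We also give a stopping rule that depends neither on the coefficients nor on the existence of a contraction map: rank $2c$ is enough whenever $c$ chains cover the right-hand subsystems. This rule is optimal for every $c\geq2$.

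We proceed as follows. Section \ref{sec:review} recalls hypergraph models and contraction maps. In section \ref{sec:rank}, we state the main theorem, prove the upper bound, and derive a conditional form of MMI for hypergraphs of bounded rank. In section \ref{sec:constructions}, we build hypergraphs that violate it and complete the proof. Section \ref{sec:future} lists some open questions.

\section{Review of Hypergraph Entropies}\label{sec:review}

This section fixes notation and collects the facts about cuts and contraction maps that we use.

\subsection{Hypergraph Models}

Let $T=[n+1]$ be the set of parties, including the purifier $O=n+1$. We often write unions of parties by juxtaposition. A \textit{hypergraph model} consists of a finite vertex set $V\supseteq T$ and hyperedges $e\subseteq V$ with weights $w(e)\geq0$. Using one boundary vertex per party loses nothing, since merging the boundary vertices of a party preserves entropies and does not raise the rank. By a \textit{$k$-graph} we mean a model of rank at most $k$, and we always take $k\geq2$.

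Let $\delta_U(e)$ be $1$ if $e$ meets both $U$ and its complement, and $0$ otherwise. The \textit{entropy} of $A\subseteq T$ is
\begin{equation}
S(A)=\min_{U\cap T=A}\cut(U),\qquad \cut(U)=\sum_e w(e)\,\delta_U(e).
\end{equation}
Thus $S(\emptyset)=0$ and $S(A)=S(T\setminus A)$. We write $\Hc_n$ for the cone of all such entropy vectors, and $\Hc_n^{(k)}$ for the cone of those realized by $k$-graphs. Then $\rho(n)$ is the least $k$ with $\Hc_n^{(k)}=\Hc_n$. A $3$-edge has the same cut function as a triangle of half the weight, so $\Hc_n^{(2)}=\Hc_n^{(3)}$.

We need the submodularity of $\delta$, together with a consequence of equality.

\begin{lemma}\label{lem:slack}
For a non-empty set $e$, the integer
\begin{equation}\label{eq:slack}
\sigma(e)=\delta_U(e)+\delta_{U'}(e)-\delta_{U\cap U'}(e)-\delta_{U\cup U'}(e)
\end{equation}
is non-negative. If $\sigma(e)=0$ and $e$ meets both $U$ and $U'$, then $e$ meets $U\cap U'$.
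\end{lemma}
\begin{proof}
Write $\delta_U(e)=\one[e\cap U\neq\emptyset]+\one[e\setminus U\neq\emptyset]-1$. Each of the two indicators contributes a non-negative amount to $\sigma(e)$. The first contributes $1$ if $e$ meets $U$ and $U'$ but not $U\cap U'$.
\end{proof}

It follows that $S$ is submodular. By symmetry, it also obeys weak monotonicity, $S(A)+S(A')\geq S(A\setminus A')+S(A'\setminus A)$. Moreover, if $A\subseteq A'$, then the union of a min-cut for $A$ and a min-cut for $A'$ is a min-cut for $A'$. Hence a \textit{chain}, meaning a nested family of subsystems, has nested min-cuts (see also \cite{gap}).

\subsection{Contraction Maps}

We consider inequalities
\begin{equation}\label{eq:ineq}
\sum_{l=1}^L\alpha_lS(I_l)\geq\sum_{r=1}^R\beta_rS(J_r),
\end{equation}
with positive coefficients and non-empty $I_l,J_r\subseteq[n]$. The inequality is \textit{reduced} if its $L+R$ subsystems are all distinct. To \textit{split} a term is to write it as several terms with the same subsystem and the same total coefficient.

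For a non-empty set $e\subseteq\{0,1\}^L$, let $i_\alpha(e)$ be the sum of $\alpha_l$ over the coordinates $l$ that are not constant on $e$. Define $i_\beta$ likewise on $\{0,1\}^R$. The occurrence vectors of a party $i\in T$ are $x^{(i)}_l=\one[i\in I_l]$ and $y^{(i)}_r=\one[i\in J_r]$. The inequality \textit{contracts on $k$-graphs} if some map $f:\{0,1\}^L\to\{0,1\}^R$ satisfies
\begin{equation}\label{eq:contract}
f(x^{(i)})=y^{(i)}\quad(i\in T),\qquad i_\alpha(e)\geq i_\beta(f(e))\quad(1\leq|e|\leq k).
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1 and Corollary 3.1.1]{BCHS}}]\label{thm:sound}
An inequality that contracts on $k$-graphs holds on $\Hc_n^{(k)}$.
\end{theorem}

The converse holds up to splitting. For graphs this is due to \cite{real}, and the duality argument carries over to any rank.

\begin{lemma}\label{lem:split}
An inequality that holds on $\Hc_n^{(k)}$ contracts on $k$-graphs after a suitable splitting of its right-hand terms.
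\end{lemma}
\begin{proof}
Validity on a single $2$-edge between parties $i$ and $j$ shows that $x^{(i)}=x^{(j)}$ implies $y^{(i)}=y^{(j)}$. So the finite set $\mathfrak F$ of maps obeying the first condition in \eqref{eq:contract} is non-empty.

Give arbitrary weights $w(e)\geq0$ to the non-empty subsets of $\{0,1\}^L$ of size at most $k$. Attach a boundary vertex $i$ to $x^{(i)}$ by a $2$-edge of weight greater than $\sum_ew(e)$. Min-cuts for the $J_r$ cut none of these heavy edges, so their indicators form a map $f\in\mathfrak F$. The coordinate half-cubes give cuts for the $I_l$. Therefore
\[
\sum_ew(e)\,i_\alpha(e)\geq\sum_l\alpha_lS(I_l)\geq\sum_r\beta_rS(J_r)=\sum_ew(e)\,i_\beta(f(e)).
\]
By the minimax theorem, there is a probability distribution $\pi$ on $\mathfrak F$ with $i_\alpha(e)\geq\sum_f\pi_f\,i_\beta(f(e))$ for all these $e$. Split each $\beta_r$ into the parts $\pi_f\beta_r$ with $\pi_f>0$, and concatenate the corresponding maps.
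\end{proof}

If the coefficients are rational, $\pi$ can be taken rational. Rescaling and splitting further then gives a right-hand side with unit coefficients, the form used in Appendix A of \cite{BCHS}.

\section{Entropy Cones of Bounded Rank}\label{sec:rank}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $n\geq1$, we have $\rho(n)\leq2\binom{n}{\lfloor n/2\rfloor}$. For $n\geq17$, there are integers $K_n$ with
\[
K_n\geq n+2,\qquad K_n\geq\big(2^{-16}-o(1)\big)\binom{n}{\lfloor n/2\rfloor},
\]
such that the following hold whenever $3\leq k<K_n$.
\begin{enumerate}
\item[(a)] $\Hc_n^{(k)}\subsetneq\Hc_n^{(k+1)}$. In particular, $\rho(n)\geq K_n$.
\item[(b)] Some reduced $n$-party inequality is violated by a $(k+1)$-graph, but contracts on $k$-graphs after its right-hand terms are split.
\item[(c)] Some reduced $4n$-party inequality is violated by a $(k+1)$-graph, but contracts on $k$-graphs without any splitting.
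\end{enumerate}
\end{theorem}

Adding unused parties preserves both contraction and violation. Part (b) with $k=n+1$ refutes Conjecture 3.1 of \cite{BCHS}, with splitting allowed, for all $n\geq17$. Since $K_n$ grows exponentially, part (c) refutes it without splitting for all large party numbers.

In the rest of this section, we prove the upper bound and develop the tool behind the lower bound.

\subsection{Rank Reduction}

The idea is that the subsystems of a chain share a maximal flow, as in the nesting property of bit threads \cite{FH}. Each unit of this flow enters a hyperedge at one vertex and leaves it at another. The proof below expresses this as a finite game.

\begin{theorem}\label{thm:reduction}
Let $S\in\Hc_n$, and let $c$ chains of subsets of $T$ be given. There is an $S'\in\Hc_n^{(2c)}$ with $S'(A)\leq S(A)$ for all $A$, and with equality on every member of the chains.
\end{theorem}
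\begin{proof}
Fix a hypergraph realizing $S$, and consider one chain $J_1\subseteq\dots\subseteq J_s$. For nested cuts $U_1\subseteq\dots\subseteq U_s$ with $U_a\cap T=J_a$, define the height function $h(v)=|\{a:v\in U_a\}|$. For any non-empty $e\subseteq V$,
\begin{equation}\label{eq:height}
\sum_a\delta_{U_a}(e)=\max_eh-\min_eh.
\end{equation}
Let a minimizing player choose a height function, and a maximizing player choose an ordered pair $(u_e,v_e)\in e\times e$ for every hyperedge. The payoff is $\sum_ew(e)\,(h(u_e)-h(v_e))$.

A mixed strategy of the minimizer has a mean $\bar h:V\to[0,s]$. For $s-a<\tau<s-a+1$, the set $\{\bar h>\tau\}$ meets $T$ exactly in $J_a$. The best response of the maximizer therefore earns
\[
\sum_ew(e)\Big(\max_e\bar h-\min_e\bar h\Big)=\int_0^s\cut(\{\bar h>\tau\})\,d\tau\geq\sum_aS(J_a).
\]
By the minimax theorem, some random choice of pairs earns at least $\sum_aS(J_a)$ in expectation against every height function.

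Make such a random choice for each of the $c$ chains, and let $\hat e\subseteq e$ consist of the at most $2c$ vertices chosen in $e$. Define a $2c$-graph on $V$ by $w'(e')=\sum_ew(e)\Pr[\hat e=e']$, discarding singletons. Since $\hat e\subseteq e$, no cut weight increases, and so $S'\leq S$. For each chain, apply \eqref{eq:height} to nested min-cuts of the new hypergraph. The set $\hat e$ contains the pair chosen for this chain, which gives $\sum_aS'(J_a)\geq\sum_aS(J_a)$. Equality must then hold term by term.
\end{proof}

The subsets of $[n]$ can be covered by $\binom{n}{\lfloor n/2\rfloor}$ chains \cite{BTK}. This proves the upper bound in Theorem \ref{thm:main}. For individual inequalities, we get the following rule.

\begin{corollary}\label{cor:chains}
Suppose that the $J_r$ in \eqref{eq:ineq} are covered by $c$ chains, possibly after some are replaced by their complements in $T$. If the inequality holds on $2c$-graphs, then it holds on all hypergraphs.
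\end{corollary}
\begin{proof}
Passing from $S$ to $S'$ preserves the right-hand side and does not increase the left-hand side.
\end{proof}

\subsection{Monogamy at Bounded Rank}

For graphs, MMI states that $I(z:z')\leq I(z:z'|A)$, where
\[
I(z:z'|A)=S(Az)+S(Az')-S(A)-S(Azz')
\]
and $I(z:z')$ is the case $A=\emptyset$. So if conditioning on some $A$ removes the correlation between $z$ and $z'$, there was none to begin with. A hyperedge can evade this conclusion by having a vertex on the side of $A$. We will show that, under suitable conditions, different choices of $A$ require different vertices.

Fix $S\in\Hc_n$ with $n\geq2$ and two parties $z,z'$, and put $Y=T\setminus\{z,z'\}$. Call a pair $(A,A')$ of subsets of $T$ \textit{modular} if $S(A)+S(A')=S(A\cap A')+S(A\cup A')$. Nested pairs are always modular.

\begin{definition}\label{def:steps}
Let $A,A',C\subseteq Y$.
\begin{enumerate}
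\item $C$ is \textbf{silent} if $(C,zz')$ is modular.
\item $A$ is \textbf{screening} if $(Az,Az')$ is modular, that is, if $I(z:z'|A)=0$.
\item There is a \textbf{step} $A\to A'$ if either $A\subseteq A'$, or $A=A'\cup C$ for a silent $C$ such that $(A'z,C)$ and $(A'z',C)$ are both modular.
\item Two subsets of $Y$ are \textbf{separated} if sequences of steps, possibly empty, lead from them to two disjoint sets.
\end{enumerate}
\end{definition}

All of these are conditions on the entropy vector alone, as are the hypotheses of the constrained inequality of Linden and Winter \cite{LW}. Links between vanishing mutual information and the structure of min-cuts were used earlier in \cite{gap,HHR}.

\begin{theorem}\label{thm:monogamy}
Let $A_1,\dots,A_M\subseteq Y$ be distinct, screening and pairwise separated. Suppose that $k\geq2$ and
\begin{equation}\label{eq:violation}
M\,I(z:z')>(k-2)\,S(zz').
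\end{equation}
Then $S$ violates an $n$-party inequality with rational coefficients that contracts on $k$-graphs. In particular, $S\notin\Hc_n^{(k)}$. The inequality need not be reduced, but its left-hand subsystems are distinct and it has $R<2^{3n}$.
\end{theorem}

The proof starts from disjoint cuts at the ends of two sequences of steps, and carries them backwards. Modularity ensures that they never gain a vertex of a hyperedge which meets the cut for $zz'$. Doing this on the hypercube of bit strings produces the contraction map.

\begin{proof}
Let $\mathcal Q$ be the set of bit strings $x=(x_A)$ indexed by the non-empty $A\subseteq[n]$, with occurrence vectors $x^{(i)}_A=\one[i\in A]$. The \textit{trace} of $U\subseteq\mathcal Q$ is $\partial U=\{i\in T:x^{(i)}\in U\}$. Taking traces commutes with Boolean operations. Put $W_A=\{x:x_A=1\}$, $W_\emptyset=\emptyset$ and $W_{T\setminus A}=\mathcal Q\setminus W_A$. Then $\partial W_A=A$ for all $A\subseteq T$.

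We build a list of subsets of $\mathcal Q$, starting with the $W_A$. An \textit{uncrossing} takes two entries, either of which may first be complemented, whose traces form a modular pair. It appends their intersection and their union as two new entries. In particular, one uncrossing yields $U\cap U'$ if the traces of $U$ and $U'$ are nested, and $U\setminus U'$ if they are disjoint. Let $\sigma_1,\dots,\sigma_N$ be the functions \eqref{eq:slack} of the uncrossings performed below, in order. Call a non-empty $e\subseteq\mathcal Q$ \textit{tight} if all $\sigma_g(e)$ vanish, and \textit{active} if it is tight and meets $W_{zz'}$.

\medskip\noindent\textit{Silent sets.}
For each silent $C$, form $\widehat W_C=W_C\setminus W_{zz'}$, which has trace $C$, and uncross it with $W_{zz'}$. These two sets are disjoint. By Lemma \ref{lem:slack}, an active $e$ does not meet $\widehat W_C$.

\medskip\noindent\textit{Reversing steps.}
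Let $\zeta\in\{z,z'\}$, let $A\to A'$ be a step, and let $U$ be an entry with trace $A'\zeta$. If $A\subseteq A'$, pass from $U$ to $U\cap W_{A\zeta}$. Otherwise pass to $U\cup\widehat W_C$, with $C$ as in Definition \ref{def:steps}. In both cases one uncrossing gives an entry with trace $A\zeta$, and the intersection with an active $e$ does not grow.

For $i<j$, take sequences of steps from $A_i$ and $A_j$ to disjoint sets $D$ and $D'$. Start from the disjoint entries $W_{Dz}\setminus W_{D'z'}$ and $W_{D'z'}$, and reverse the two sequences. We obtain $U_{ij}$ with trace $A_iz$ and $U'_{ij}$ with trace $A_jz'$, such that no active $e$ meets $U_{ij}\cap U'_{ij}$. Now form
\[
U_j=W_{A_jz}\cap\bigcap_{i>j}U_{ji},\qquad U'_j=W_{A_jz'}\cap\bigcap_{i<j}U'_{ij}.
\]
Uncross $U_j$ with $U'_j$, which is allowed because $A_j$ is screening. For $i<j$ we have $U_i\cap U'_j\subseteq U_{ij}\cap U'_{ij}$. Hence
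\begin{equation}\label{eq:disjoint}
\text{for active $e$, the $M$ sets $e\cap U_j\cap U'_j$ are pairwise disjoint.}
\end{equation}

\medskip\noindent\textit{Counting vertices.}
With $2M$ final uncrossings, form
\[
\Omega=\Big(W_{zz'}\cap\bigcap_j(U_j\cup U'_j)\Big)\setminus\bigcup_j(U_j\cap U'_j),
\]
which has trace $zz'$. For each $j$, the sets $Z_j=\Omega\cap U_j$ and $Z'_j=\Omega\cap U'_j$ partition $\Omega$, and have traces $z$ and $z'$. We do not add them to the list.

Let $e$ be tight with $|e|\leq k$. If $e$ misses $Z_j$ or $Z'_j$, then $\delta_{Z_j}(e)+\delta_{Z'_j}(e)=\delta_\Omega(e)$. Suppose instead that $e$ meets both. Then $e$ is active and has at least two vertices in $\Omega$. By Lemma \ref{lem:slack} it also has a vertex in $U_j\cap U'_j$, which lies outside $\Omega$. In this case $\delta_{Z_j}(e)=\delta_{Z'_j}(e)=\delta_\Omega(e)=1$. By \eqref{eq:disjoint}, this second case occurs for at most $k-2$ values of $j$. Therefore
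\begin{equation}\label{eq:tight}
\sum_j\big(\delta_{Z_j}(e)+\delta_{Z'_j}(e)\big)\leq(M+k-2)\,\delta_\Omega(e).
\end{equation}

\medskip\noindent\textit{The contraction map.}
Put $\kappa_g=(2M+k)\,3^{N-g}$ and
\[
\Phi=(M+k-2)\,\delta_\Omega-\sum_j\big(\delta_{Z_j}+\delta_{Z'_j}\big)+\sum_{g=1}^N\kappa_g\sigma_g.
\]
Then $\Phi(e)\geq0$ whenever $1\leq|e|\leq k$. For tight $e$ this is \eqref{eq:tight}. For any other $e$, the last sum is at least $2M$.

Expand $\Phi$ formally in the entries of the list and the sets $Z_j,Z'_j$, using $\delta_U=\delta_{\mathcal Q\setminus U}$. The initial entries $W_A$ receive non-negative coefficients. An entry created by uncrossing $g$ receives a coefficient of at most
\[
(M+k-2)-\kappa_g+2\sum_{g'>g}\kappa_{g'}=(M+k-2)-(2M+k)<0.
\]
After complementing the sets whose trace contains $O$, we thus have
\begin{equation}\label{eq:phi}
\Phi=\sum_{\emptyset\neq A\subseteq[n]}\alpha_A\,\delta_{W_A}-\sum_r\beta_r\,\delta_{V_r},
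\end{equation}
with $\alpha_A\geq0$, $\beta_r>0$ and $J_r:=\partial V_r\subseteq[n]$. The second sum has $2N+2M$ terms.

Substitute $S(\partial U)$ for each $\delta_U$ in this formal expression. Every $\sigma_g$ becomes $0$ by modularity, so by \eqref{eq:violation},
\[
\sum_A\alpha_AS(A)-\sum_r\beta_rS(J_r)=(k-2)\,S(zz')-M\,I(z:z')<0.
\]
Drop the terms with $J_r=\emptyset$, and increase every $\alpha_A$ by a sufficiently small positive rational number. This keeps both $\Phi\geq0$ and the strict violation. Define $f(x)_r=\one[x\in V_r]$. Then $f(x^{(i)})=y^{(i)}$, and \eqref{eq:phi} reads $\Phi(e)=i_\alpha(e)-i_\beta(f(e))$. So $f$ satisfies \eqref{eq:contract}.

Finally, $Y$ has $2^{n-1}$ subsets. Hence $M\leq2^{n-1}$, and a shortest sequence of steps between two sets has length less than $2^{n-1}$. This gives $N\leq2^n+\binom M2(2^n+1)+3M$, and therefore $R\leq2N+2M<2^{3n}$.
\end{proof}

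\subsection{Sharpness of the Chain Criterion}

The simplest application of Theorem \ref{thm:monogamy} uses no steps at all.

\begin{corollary}
For every $c\geq2$, the rank $2c$ in Corollary \ref{cor:chains} cannot be replaced by $2c-1$.
\end{corollary}
\begin{proof}
Let $|T|=2c$, and let $S$ be the GHZ vector, equal to $1$ on all non-empty proper subsets of $T$. The $2c-2$ singletons in $Y$ are screening and disjoint, and $I(z:z')=S(zz')=1$. So $S$ violates an inequality that holds on $(2c-1)$-graphs.

For each right-hand term $\beta S(J)$, pick $i\in J$, put $J'=(J\setminus\{i\})\cup\{O\}$, and add $\beta$ times the inequality $S(J)+S(J')\geq S(i)+S(O)$. This is an instance of weak monotonicity, and the GHZ vector saturates it. After canceling $\beta S(J)$, we have an inequality which still holds on $(2c-1)$-graphs, is still violated, and has only single parties on the right. Group the parties into $c$ pairs. Each pair $i,i'$ gives a chain $\{i\}\subseteq T\setminus\{i'\}$.
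\end{proof}

\section{Explicit Constructions of High-Rank Hypergraphs}\label{sec:constructions}

At most $n-1$ non-empty subsets of $Y$ can be pairwise disjoint, but exponentially many can be pairwise separated. We first reduce the construction of such examples to a problem about set systems. We then give a simple solution, followed by one of optimal order.

\subsection{From Labelings to Hypergraphs}

\begin{definition}
A \textbf{labeling} on a finite set $X$ assigns to each $B\subseteq X$ a set of labels $\lambda(B)\subseteq[M]$. We require that $\lambda(B)\subseteq\lambda(B')$ when $B\subseteq B'$, and that $\lambda(B)\cap\lambda(B')=\emptyset$ when $B\cap B'=\emptyset$.

A \textbf{move} takes $B$ to any superset, or to a subset with the same labels. The labeling is \textbf{resolving} if there are sets $B_1,\dots,B_M$ with $\lambda(B_j)=\{j\}$ such that, from any two of them, sequences of moves lead to two disjoint sets.
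\end{definition}

Note that $\lambda(\emptyset)=\emptyset$, and that a resolving labeling remains resolving if some labels are deleted.

\begin{proposition}\label{prop:gadget}
Given a resolving labeling on $X$ with $M\geq2$ labels, there is an $(M+2)$-graph on $n=|X|+6$ parties whose entropy vector has $I(z:z')=S(zz')=1$ and admits $M$ distinct, screening, pairwise separated sets.
\end{proposition}

We use $2$-edges to make min-cuts compute the labels, and join the results by one large hyperedge. Bulk vertices pinned to monotone Boolean functions, and read by probe parties, also appear in \cite[Appendix A]{BF}. Here we add four control parties $p,p',q,q'$. They allow steps from the setting $pq$ to the disjoint setting $p'q'$.

\begin{proof}
The named parties are the elements of $X$ together with $p,p',q,q',z,z'$. We identify a vertex with the bit recording whether it lies in a given cut, and write $\nu$ for the function that is $0$ if its arguments are all equal and $1$ otherwise.

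\medskip\noindent\textit{The circuit.}
For $B\subseteq X$, put
\[
t_j(B)=\one[j\in\lambda(B)],\qquad t_j(B\cup\{O\})=1-t_j(X\setminus B).
\]
By the two conditions on $\lambda$, this is a monotone Boolean function of the bits in $X\cup\{O\}$. It is also self-dual, meaning that negating all inputs negates the output. Every such function is computed by a circuit of three-input majority gates \cite{Post}. Indeed, with at most two variables it is a projection. With more, monotonicity gives
\[
t(a,b,c,\dots)=\maj\big(t(a,a,c,\dots),\,t(a,b,b,\dots),\,t(c,b,c,\dots)\big),
\]
and each function on the right is monotone and self-dual in fewer variables.

Take such circuits for $t_1,\dots,t_M$, and add the gates
\[
v_j=\maj(t_j,p,p'),\qquad v'_j=\maj(t_j,q,q'),\qquad u_j=\maj(v_j,v'_j,O).
\]
Number all gates $1,\dots,\gamma$ so that each comes after its inputs. Make gate $g$ a bulk vertex, joined to each of its three inputs by a $2$-edge of weight $w_g=4^{\gamma+1-g}$. Finally, add the hyperedge $\{z,z',u_1,\dots,u_M\}$ with weight $1$.

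The other hyperedges at gate $g$ have total weight at most $1+3\sum_{g'>g}w_{g'}=w_g-3$. If the gate disagreed with the majority of its inputs, moving it across the cut would therefore lower the weight. So min-cuts evaluate the circuit. For $A\subseteq[n]$ and $B=A\cap X$, we have $O=0$ and $u_j=v_j\wedge v'_j$, and
\begin{align}
S(A)&=S_0(A)+\nu(z,z',u_1,\dots,u_M),\label{eq:S}\\
S_0(A)&=h(B)+\sum_j\Big(a_j\,\nu(t_j,p,p')+a'_j\,\nu(t_j,q,q')+b_j\,(v_j\vee v'_j)\Big).\label{eq:S0}
\end{align}
Here $h(B)$ is the contribution of the circuits for the $t_j$, and $a_j,a'_j,b_j$ are gate weights. Neither $S_0$ nor the vector $u=(u_1,\dots,u_M)$ depends on $z$ or $z'$, and $u$ is monotone in $A$.

\medskip\noindent\textit{Silent and screening sets.}
In what follows, $A'$ and $C$ are subsets of $[n]\setminus\{z,z'\}$. If $u(C)=0$, then $S(Cz)=S(Cz')=S(Czz')=S(C)+1$. Taking $C=\emptyset$ gives $I(z:z')=S(zz')=1$, and it follows that every such $C$ is silent.

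On a set $Bpq$, we have $u_j=v_j=v'_j=t_j$ for all $j$. On $A_j=B_jpq$, the vector $u$ is therefore not constant, because $M\geq2$. The last term of \eqref{eq:S} then equals $1$ for all values of $z$ and $z'$, so $A_j$ is screening.

\medskip\noindent\textit{Steps.}
Suppose that $u(C)=0$ and $u(A'\cup C)=u(A')$, and let $\zeta\in\{z,z'\}$. The last term of \eqref{eq:S} vanishes on $C$ and on $A'\cap C$, and takes the same value on $A'\zeta$ and $A'\zeta\cup C$. So $A'\cup C\to A'$ is a step provided that $S_0$ is modular on $(A',C)$. We apply this in three cases.
\begin{enumerate}
\item Let $B'\subseteq B$ have the same labels, and take $A'=B'pq$, $C=B$. Then $u(C)=0$ and $u(Bpq)=u(B'pq)$. By \eqref{eq:S0}, the difference $S_0(Bpq)-S_0(B)$ depends only on $\lambda(B)$. Hence $Bpq\to B'pq$.
\item Take $A'=Bp'q$ and $C=Bpp'$. On these sets, their union and their intersection, we have $p'=1$ and $q'=0$. Thus $u_j=t_j\wedge q$, which gives the conditions on $u$, and $v_j\vee v'_j=t_j\vee p$. Each term of \eqref{eq:S0} depends on at most one of $p$ and $q$, which gives modularity. Hence $Bpp'q\to Bp'q$.
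\item Take $A'=Bp'q'$ and $C=Bqq'$. Now $q'=1$ and $p=0$, so $u_j=t_j\wedge p'$ and $v_j\vee v'_j=t_j\vee q$. In the same way, $Bp'qq'\to Bp'q'$.
\end{enumerate}
By the first case and inclusions, every move from $B$ to $B'$ gives a step $Bpq\to B'pq$. By the other two, for every $B\subseteq X$,
\[
Bpq\to Bpp'q\to Bp'q\to Bp'qq'\to Bp'q'.
\]
If moves lead from $B_i$ and $B_j$ to disjoint sets $D$ and $D'$, then steps lead from $A_i$ and $A_j$ to the disjoint sets $Dpq$ and $D'p'q'$. Hence the $A_j$ are pairwise separated.
\end{proof}

Below, we specify a labeling by giving each label a family of non-empty, pairwise intersecting \textit{generators}. The labels of $B$ are then those with a generator contained in $B$.

\subsection{Counterexamples from 17 Parties}

\begin{lemma}\label{lem:simple}
For $m\geq6$, there is a resolving labeling on $2m-1$ elements with $\binom{m}{\lfloor m/2\rfloor}$ labels.
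\end{lemma}
\begin{proof}
Let $X=X_1\sqcup X_2$ with $|X_1|=m$ and $|X_2|=m-1$. To the elements $i\in X_1$, assign distinct \textit{pointers} $P_i\subseteq X_2$ of size $m-3$. There are enough of these, and any two intersect, because $m\geq6$.

The labels are the subsets $F\subseteq X_1$ of size $\lfloor m/2\rfloor$. The generators of $F$ are $F$ itself and the sets $\{i\}\cup P_i$ for $i\in F$. They intersect pairwise, and $\lambda(F)=\{F\}$.

Given $F\neq F'$, choose $i\in F\setminus F'$. Both $F\cup P_i$ and $\{i\}\cup P_i$ have exactly the labels that contain $i$. So two moves take $F$ to $\{i\}\cup P_i$, which is disjoint from $F'$.
\end{proof}

For $m=6$, Proposition \ref{prop:gadget} and Theorem \ref{thm:monogamy} give a $17$-party entropy vector whose least realizing rank is exactly $22$, whereas $n+1=18$.

\subsection{A Construction of Optimal Order}

The pointers in Lemma \ref{lem:simple} occupy a block of their own, but the lower bound in \eqref{eq:intro} leaves room for only a bounded number of auxiliary elements. We therefore divide each label into two halves. A sequence of moves will remember one half while it overwrites the other with a pointer. Eight further elements record the stage of this process.

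\begin{lemma}\label{lem:optimal}
For large $m$, there is a resolving labeling on $2m+8$ elements with $(\frac12-o(1))\binom{2m}{m}$ labels.
\end{lemma}
\begin{proof}
Let $X$ consist of two blocks $X_1,X_2$ of size $m$, and of the eight cells in the first two rows or the first two columns of a $3\times3$ grid. Call these rows $\Gamma_1,\Gamma'_1$ and these columns $\Gamma_2,\Gamma'_2$. For $l\in\{1,2\}$, write $\bar l=3-l$. Then $\Gamma_l$ and $\Gamma'_l$ are disjoint. Each of them meets both $\Gamma_{\bar l}$ and $\Gamma'_{\bar l}$, and their union contains neither.

Put $s=\lceil\log_2m\rceil$, and fix subsets $X_l^0\subseteq X_l$ of size $2s$. To the elements $i\in X_l$, assign distinct pointers $P_i\subseteq X^0_{\bar l}$ of size $s$. This is possible since $\binom{2s}{s}\geq2^s\geq m$.

For $F\subseteq X_1\cup X_2$, write $F_l=F\cap X_l$. The labels are the sets $F$ with
\[
|F|=m,\qquad |F_1|\text{ even},\qquad 2s\leq|F_1|\leq m-2s.
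\]
Then $|F_2|$ also has fixed parity and obeys the same bounds. The generators of $F$ are the following, for $l=1,2$:
\begin{enumerate}
\item[(A)] the set $F$;
\item[(B$_l$)] the sets $F_l\cup Q\cup\Gamma_l$, for $Q\subseteq X_{\bar l}$ with $|Q|=|F_{\bar l}|$;
\item[(C$_l$)] the sets $\{i\}\cup P_i\cup\Gamma'_l$, for $i\in F_l$.
\end{enumerate}
Generators of types (A) and (B$_l$) contain the non-empty set $F_l$, which meets every generator of type (C$_l$). Two generators of type (C$_l$) share $\Gamma'_l$. Generators with different values of $l$ share a grid cell. So this defines a labeling, and $\lambda(F)=\{F\}$.

We claim that for every $Q\subseteq X_{\bar l}$ of size $|F_{\bar l}|$ or $|F_{\bar l}|+1$,
\begin{equation}\label{eq:band}
\lambda(F_l\cup Q\cup\Gamma_l)=\{G:G_l=F_l\},
\end{equation}
where $G$ ranges over labels. Each label on the right has a generator of type (B$_l$) in this set. Conversely, a generator of $G$ contained in the set has type (A) or (B$_l$). So $G_l\subseteq F_l$ and $|G_{\bar l}|\leq|F_{\bar l}|+1$. It follows that $|G_l|\geq|F_l|-1$, and parity forces $G_l=F_l$.

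From $F$ we can move to $F\cup\Gamma_l$. By \eqref{eq:band}, we can then repeatedly add one element of $X_{\bar l}$ and remove another. In this way moves lead from $F$ to each of its generators of type (B$_l$).

Now let $F\neq F'$, and choose $i\in F\setminus F'$, say with $i\in X_l$. By the bounds on the sizes of the halves, we can move
\begin{align*}
F&\quad\text{to}\quad F_l\cup Q\cup\Gamma_l&&\text{with }Q\cap X^0_{\bar l}=P_i,\\
F'&\quad\text{to}\quad F'_l\cup Q'\cup\Gamma_l&&\text{with }Q'\cap X^0_{\bar l}=\emptyset.
\end{align*}
Add $\Gamma'_l$ to the first of these sets. The only generator that it newly contains is $\{i\}\cup P_i\cup\Gamma'_l$. Together with \eqref{eq:band}, this shows that its labels are exactly those containing $i$. The subset $\{i\}\cup P_i\cup\Gamma'_l$ has the same labels, so we may move to it. It is disjoint from $F'_l\cup Q'\cup\Gamma_l$. Hence the labeling is resolving.

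The number of labels is the sum of $\binom ma^2$ over even $a$ with $2s\leq a\leq m-2s$. We have $\sum_a\binom ma^2=\binom{2m}m$, while $\sum_a(-1)^a\binom ma^2$ is a coefficient of $(1-x^2)^m$ and so has absolute value at most $2^m$. The terms excluded by the bounds on $a$ total at most $4s\,m^{4s}$. Both errors are $o\big(\binom{2m}m\big)$, which gives the stated count.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound was proved after Theorem \ref{thm:reduction}. Let $K_n-2$ be the largest number of labels of a resolving labeling on at most $n-6$ elements.

Every $n\geq17$ equals $2m+5$ or $2m+6$ for some $m\geq6$. Since $\binom{m}{\lfloor m/2\rfloor}\geq2m+6$ for such $m$, Lemma \ref{lem:simple} gives $K_n\geq n+2$. Writing instead $n=2m+14$ or $n=2m+15$, we have $\binom{n}{\lfloor n/2\rfloor}\leq2^{15}\binom{2m}m$. Lemma \ref{lem:optimal} then gives the asymptotic bound on $K_n$.

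Let $3\leq k<K_n$, and keep $M=k-1$ labels. Proposition \ref{prop:gadget} gives a $(k+1)$-graph satisfying the hypotheses of Theorem \ref{thm:monogamy}. After adding isolated parties if necessary, we obtain an $n$-party inequality \eqref{eq:ineq} that is violated by this hypergraph and has a contraction map $f$ on $k$-graphs. Its $I_l$ are distinct, and $R<2^{3n}$. Part (a) now follows from Theorem \ref{thm:sound}. For part (b), collect equal terms and apply Lemma \ref{lem:split}.

For part (c), add a set $\Lambda$ of $3n$ new parties, and choose distinct non-empty subsets $D_1,\dots,D_R\subseteq\Lambda$. With $\beta_T=\sum_r\beta_r$, consider
\[
\sum_l\alpha_lS(I_l)+\beta_T\sum_{a\in\Lambda}S(a)\geq\sum_r\beta_rS(J_r\cup D_r).
\]
This inequality is reduced. It is violated by the same hypergraph, with the new parties left isolated. Write its left-hand bit strings as $(x,\xi)$, where $\xi\in\{0,1\}^\Lambda$, and define
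\[
\tilde f(x,\xi)_r=\begin{cases}f(x)_r&\text{if }\xi=0,\\ \max_{a\in D_r}\xi_a&\text{otherwise.}\end{cases}
\]
This map takes occurrence vectors to occurrence vectors. Consider a set of at most $k$ bit strings. If $\xi=0$ on all of them, the contraction condition is that of $f$. If $\xi$ is constant and non-zero, their image is a single point. If $\xi$ is not constant, the left-hand side of the contraction condition is at least $\beta_T$, which bounds the right-hand side. So $\tilde f$ is a contraction map on $k$-graphs.
\end{proof}

\section{Discussion and Future Directions}\label{sec:future}

We have shown that generating the $n$-party hypergraph cone takes hyperedges of size $\Theta(2^n/\sqrt n)$. Since $\Hc_n$ is polyhedral \cite{BCHS} and each $\Hc_n^{(k)}$ is a convex cone, some extreme ray of $\Hc_n$ needs this rank. A search for extreme rays among hypergraphs of polynomially bounded rank is therefore incomplete for large $n$, however many bulk vertices it allows.

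\subsection{Small Party Numbers}

We have not optimized either the threshold $n=17$ or the constant $2^{-16}$. It would be useful to know the first $n$ with $\rho(n)>n+1$. In particular, our results do not decide whether rank $6$ suffices for the $5$-party cone.

\subsection{Approximate Realizations}

Our lower bound concerns exact realizations. In Proposition \ref{prop:gadget}, the large hyperedge is much lighter than the circuit attached to it, and the inequalities that detect it have very large coefficients. We do not know whether rank polynomial in $n$ and $1/\epsilon$ suffices to reproduce all the entropies of any hypergraph within a factor $1+\epsilon$.

\end{document}
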